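# Weyl laws for the multiplier operator in mean-field stochastic linear quadratic control with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong and Xu treat the mean-field stochastic linear quadratic problem with random coefficients by prescribing the mean of the state and relaxing this constraint with a deterministic multiplier. The multiplier is found by inverting an operator $\mathcal L_1$. We ask how far this operator is from being invertible. Let $\mu_k$ be the eigenvalues of $-\mathcal L_1$. For arbitrary bounded random coefficients and standard positive weights, we compute $\lim k^2\mu_k$. It is positive unless the control is absent from the drift. In that case we compute $\lim k^{3+\sigma}\mu_k$, assuming that the drift coefficient is a function of the Brownian motion whose squared increments have a scaling limit of order $2\sigma$, and that the control coefficient and control weight are continuous in time. No decay exponent in $(2,3]$ is possible, every exponent in $(3,4]$ occurs, and threshold switching with a nondegenerate diffusion control gives $7/2$. For a Markovian drift coefficient and a nondegenerate diffusion control separate from the drift control, we also determine the kernel of $\mathcal L_1$ and the set of attainable means.

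**Keywords**: Extended Lagrange multiplier, mean-field control, random coefficient, Riccati equation, eigenvalue asymptotics.

**AMS Subject Classification**: 49N10, 47B06, 60H10, 93E20.

## 1 Introduction

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$, and let $\mathcal U$ be the Hilbert space of square integrable, progressively measurable, $\mathbb R^m$-valued processes on $[0,T]$. For $u\in\mathcal U$, the $\mathbb R^n$-valued state $X=X^u$ solves
$$dX=[AX+A_1\mathbb EX+Bu]dt+[CX+C_1\mathbb EX+Du]dW,\qquad X(0)=x,\tag{1.1}$$
and the cost is
$$J(u)=\mathbb E\Big\{\int_0^T\big(\langle QX,X\rangle+\langle Q_1\mathbb EX,\mathbb EX\rangle+\langle Ru,u\rangle\big)dt+\langle GX(T),X(T)\rangle\Big\}.\tag{1.2}$$
All coefficients may be random. Minimizing $J$ is the mean-field stochastic linear quadratic (MFSLQ) problem.

Xiong and Xu [14] first fix the mean. It ranges over
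$$\mathbb L^2_0=\{\mathbb EX^u:u\in\mathcal U\}\subset\mathbb L^2=L^2(0,T;\mathbb R^n).$$
Replacing $\mathbb EX$ in (1.1) and (1.2) by $\alpha\in\mathbb L^2$ gives a *frozen* equation and a cost $\hat J_\alpha$. For $\lambda\in\mathbb L^2$, let $u_{\alpha,\lambda}$ minimize $\hat J_\alpha(u)+2\langle\lambda,\mathbb EX-\alpha\rangle_{\mathbb L^2}$ subject to the frozen equation. The resulting mean has the form $\mathcal Px+\mathcal L_1\lambda+\mathcal L_2\alpha$ with linear operators $\mathcal P,\mathcal L_1,\mathcal L_2$. The function $\lambda$ is an *extended Lagrange multiplier* (ELM) for $\alpha$ if
$$\mathcal L_1\lambda=\alpha-\mathcal Px-\mathcal L_2\alpha.\tag{1.3}$$
Remark 2.6 of [14] mentions that $\mathcal L_1$ is invertible under an additional condition. Since $\mathcal L_1$ is compact, this can only mean injectivity, and (1.3) is an equation of the first kind. This leads to our question.

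**Problem (S)**: *Find the asymptotics of the eigenvalues of $\mathcal L_1$ in terms of the coefficients.*

For deterministic coefficients, Yong [15] solved the MFSLQ problem with two Riccati equations. Pham [9] and Mei, Wei and Yong [7] treated conditional means, with coefficients adapted to the conditioning filtration. Wei and Yong [13] recently developed an operator Riccati theory for general random coefficients, which does not pass through (1.3). Without mean-field terms, the stochastic Riccati equation was solved by Tang [12], and we rely on his theorem.

The work closest to Problem (S), apart from [14], is that of Shao, Xu and Zhang [11]. They constrain only the terminal mean, so their counterpart of $-\mathcal L_1$ is a matrix. Spectral asymptotics for the second variation in deterministic control are due to Agrachev [1] and Baranzini [2]. Peng [8] studied eigenvalues of stochastic Hamiltonian systems with deterministic coefficients. Birman and Solomyak [3] proved Weyl laws for integral operators with a given singularity on the diagonal, and we borrow their perturbation scheme [4, Chapter 11]. Attainable output paths of deterministic systems are studied in [5, 16], and attainable terminal laws of mean-field systems in [6]. We know of no earlier result on the spectrum of $\mathcal L_1$ with random coefficients.

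We make three contributions. First, we prove a Weyl law under exactly the hypotheses of [14]. Second, we treat the case $B=0$, where its constant vanishes. Deterministic coefficients then give $\mathcal L_1=0$, but a random $A$ lets the control move the mean through the correlation of $X$ with $A$. For a class of coefficients $A=a(W)$ we obtain a second Weyl law, with an explicit constant and an exponent that measures the roughness of $a$. Third, under a Markov and nondegeneracy assumption, we compute $\mathbb L^2_0$ and $\ker\mathcal L_1$.

Section 2 states the results. Sections 3 and 4 prove the two Weyl laws, Section 5 treats the attainable means, and Section 6 concludes. The letter $K$ denotes a constant that may change from line to line.

## 2 Main results

We write $\|\cdot\|$ for Hilbert space norms and the associated operator norms, and $|\cdot|$ for their finite-dimensional versions. Further, $H^1=H^1(0,T;\mathbb R^n)$, and $p_t$ is the density of $W(t)$. Coefficient processes are progressively measurable. The following assumptions are in force throughout.

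**(H1)** $A,A_1,B,C,C_1,D$ are bounded.

**(H2)** $Q,Q_1,R$ and the $\mathcal F_T$-measurable matrix $G$ are bounded, symmetric and nonnegative, and $R\ge\delta I$ for some $\delta>0$.

For the solution of
$$dX=(AX+Bu)dt+(CX+Du)dW,\qquad X(0)=0,\tag{2.1}$$
put $\mathcal Mu=\mathbb EX$, and write its cost (1.2), with $Q_1=0$, as $\langle\mathcal Qu,u\rangle$. Then $\mathcal Q\ge\delta I$, and $\mathcal M:\mathcal U\to\mathbb L^2$ is compact because it is bounded into $H^1$. The first-order condition gives
$$u_{\alpha,\lambda}=u_{\alpha,0}-\mathcal Q^{-1}\mathcal M^*\lambda,\qquad \mathcal L_1=-\mathcal M\mathcal Q^{-1}\mathcal M^*.\tag{2.2}$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $-\mathcal L_1$, counted with multiplicity and continued by zeros if the rank is finite. By the min–max principle, $\mu_{k+1}$ is the least $c$ for which $k$ suitable scalar linear constraints on $\mathbb EX$ force $\|\mathbb EX\|^2\le c\langle\mathcal Qu,u\rangle$ in (2.1).

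The next lemma relates the spectrum to (1.3). We give $\mathbb L^2_0$ the metric $\inf\{\|u-u'\|:\mathbb EX^u=\alpha,\ \mathbb EX^{u'}=\alpha'\}$.

**Lemma 2.1.** *A function $\alpha\in\mathbb L^2$ belongs to $\mathbb L^2_0$ if and only if the right side of (1.3) lies in the range of $(-\mathcal L_1)^{1/2}$. If $\mathcal L_1$ has finite rank, every $\alpha\in\mathbb L^2_0$ has an ELM. Otherwise those having one form a meagre subset of $\mathbb L^2_0$.*

The optimal mean always has an ELM, as one sees by comparing the adjoint equations (2.1) and (2.8) of [14].

By Tang [12, Theorems 5.1 and 5.3], the Riccati equation
$$d\Sigma=-\big(\Sigma A+A^\top\Sigma+\Psi C+C^\top\Psi+C^\top\Sigma C+Q-\Theta^\top N\Theta\big)dt+\Psi dW,\qquad\Sigma(T)=G,$$
where
$$N=R+D^\top\Sigma D,\qquad\Theta=-N^{-1}(B^\top\Sigma+D^\top\Psi+D^\top\Sigma C),$$
has a unique solution with $\Sigma$ bounded, continuous and nonnegative, and $\int_0^T|\Psi|^2dt$ has moments of all orders.

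**Theorem 2.2.** *Let $\Lambda(t)=\mathbb E[BN^{-1}B^\top](t)$. Then*
$$\lim_{k\to\infty}k^2\mu_k=\Big(\frac1\pi\int_0^T\operatorname{tr}\big(\Lambda(t)^{1/2}\big)dt\Big)^2.$$
*The limit is zero if and only if $B=0$ almost everywhere, and then $\sum_kk^2\mu_k<\infty$. In particular, $\mu_k\asymp k^{-r}$ is possible only if $r=2$ or $r>3$.*

We turn to the case $B=0$. For functions on $\mathbb R$, put
$$\Delta_hf(y)=f(y+h)-f(y),\qquad\|f\|_*=\sup_z\|f\|_{L^2(z,z+1)}.$$

**(H3)** $B=0$, the processes $D$ and $R$ have continuous paths, and $A(t)=a(W(t))$ with $a$ bounded and Borel. For some $\sigma\in(0,1]$ we have $\|\Delta_ha\|_*\le K|h|^\sigma$, and
$$\mathfrak m(w)=\lim_{h\downarrow0}h^{-2\sigma}\int_{\mathbb R}(\Delta_ha)\,w\,(\Delta_ha)^\top dy$$
exists for every $w\in C_c(\mathbb R;\mathbb R^{n\times n})$.

Only $A$ is required to be Markovian.

**Theorem 2.3.** *Let (H3) hold. Then*
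$$\Lambda_\sigma(t)=\lim_{h\downarrow0}h^{-2\sigma}\,\mathbb E\big[\Delta_ha(W(t))\,(DN^{-1}D^\top)(t)\,\Delta_ha(W(t))^\top\big]$$
*exists as a limit in $L^1(0,T)$, and*
$$\lim_{k\to\infty}k^{3+\sigma}\mu_k=c_\sigma\Big(\frac1\pi\int_0^T\operatorname{tr}\big(\Lambda_\sigma(t)^{1/(3+\sigma)}\big)dt\Big)^{3+\sigma},\qquad c_\sigma=\frac{\Gamma(1+2\sigma)}{2^\sigma}\sin\frac{\pi\sigma}2.$$
*The limit is positive if $\mathfrak m\ne0$ and $DD^\top$ is uniformly positive definite.*

**Remark 2.4.** For $n=1$, the following functions satisfy the conditions on $a$ with $\mathfrak m\neq0$, as we check in Section 4. Hence every exponent in $(3,4]$ occurs.

| Function $a$ | $\sigma$ | Exponent |
|---|---|---|
| nonconstant, bounded and Lipschitz | $1$ | $4$ |
| $\min(y_+,1)^\theta$, with $0<\theta<1/2$ | $\theta+1/2$ | $7/2+\theta$ |
| nonconstant step function with finitely many jumps | $1/2$ | $7/2$ |
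| indicator of $\{y>0:\lfloor y^{-\theta}\rfloor\text{ is odd}\}$, with $\theta>0$ | $(1-d)/2$ | $(7-d)/2$ |

In the last row, $d=\theta/(1+\theta)$ is the box dimension of the set of switching levels.

For instance, take $dX=\operatorname{sgn}(W)Xdt+udW$ with $R=1$ and $Q=G=0$. Then $N=1$ and $\Lambda_{1/2}(t)=4p_t(0)$, so
$$\mu_k\sim\sqrt{2/\pi}\;T^3\Big(\frac7{6\pi k}\Big)^{7/2}.$$

Our last result uses a different assumption.

**(H4)** $A(t)=a(t,W(t))$ with $a$ bounded and Borel, $DD^\top$ is uniformly positive definite, and $BD^\top=0$.

**Theorem 2.5.** *Let (H4) hold. Then $\alpha\in\mathbb L^2_0$ if and only if $\alpha\in H^1$, $\alpha(0)=x$, and*
$$\dot\alpha(t)=\mathbb E[A(t)+A_1(t)]\alpha(t)+\mathbb E[B(t)u(t)]+\mathbb E[A(t)\xi]\quad\text{a.e.}\tag{2.3}$$
*for some $u\in\mathcal U$ and some centered $\xi\in L^2(\mathcal F_T;\mathbb R^n)$. Moreover,*
$$\ker\mathcal L_1=\big\{-\dot\nu-(\mathbb EA)^\top\nu:\ \nu\in H^1,\ \nu(T)=0,\ B^\top\nu=0,\ (A-\mathbb EA)^\top\nu=0\big\}.$$

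Thus the fluctuation $X(t)-\mathbb EX(t)$ in the equation for the mean can be replaced by a single random vector that does not depend on time.

**Corollary 2.6.** *For $dX=\operatorname{sgn}(W)Xdt+udW$, the operator $\mathcal L_1$ is injective, and*
$$\mathbb L^2_0=\big\{\alpha\in H^1:\ \alpha(0)=x,\ \ r\mapsto\dot\alpha(e^r)\text{ belongs to }H^{3/4}(-\infty,\log T)\big\}.$$

## 3 A Weyl law for general coefficients

We prove Lemma 2.1, factorize $\mathcal L_1$, and establish a counting lemma that serves for both Weyl laws.

*Proof of Lemma 2.1*: The means of the frozen equation fill the affine space $\mathcal Px+\mathcal L_2\alpha+\operatorname{ran}\mathcal M$, and $\alpha\in\mathbb L^2_0$ exactly when $\alpha$ lies in this space. By (2.2) and polar decomposition, $\operatorname{ran}\mathcal M=\operatorname{ran}(-\mathcal L_1)^{1/2}$. In finite rank this equals $\operatorname{ran}\mathcal L_1$. This proves the first two claims.

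Two controls give the same mean in (1.1) exactly when their difference lies in $\ker\mathcal M$. So $\mathbb L^2_0$ is isometric to $\mathcal U/\ker\mathcal M$. Its bounded sets are bounded in $H^1$, hence precompact in $\mathbb L^2$. Let $\alpha$ range over those elements of a bounded set that have an ELM $\lambda$ with $\|\lambda\|\le l$. By (2.2), the controls $u_{\alpha,\lambda}$ form a precompact set. Since $\alpha=\mathbb EX^{u_{\alpha,\lambda}}$, these $\alpha$ form a precompact subset of $\mathbb L^2_0$. In infinite dimension, a countable union of such sets is meagre. ∎

Let $\mathcal If(t)=\int_0^tf$, and let $s_k(\cdot)$ denote singular values.

**Lemma 3.1.** *For each $v\in\mathcal U$ there is a unique $u\in\mathcal U$ such that $u=\Theta X+N^{-1/2}v$, where $X$ solves (2.1). It satisfies $\langle\mathcal Qu,u\rangle=\|v\|^2$. The bounded operator $\mathcal Sv=\mathbb E[AX+Bu]$ satisfies*
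$$\mu_k=s_k(\mathcal S^*\mathcal I^*)^2.$$

*Proof.* Let $u$ be progressively measurable with $\int_0^T|u|^2dt<\infty$ a.s. Itô's formula gives, along a localizing sequence of stopping times $\vartheta\uparrow T$,
$$\mathbb E\Big\{\langle\Sigma X,X\rangle(\vartheta)+\int_0^\vartheta\big(\langle QX,X\rangle+\langle Ru,u\rangle\big)dt\Big\}=\mathbb E\int_0^\vartheta|N^{1/2}(u-\Theta X)|^2dt.\tag{3.1}$$
For $u\in\mathcal U$ we may pass to the limit. Hence $\mathcal Ju=N^{1/2}(u-\Theta X)$ satisfies $\mathcal J^*\mathcal J=\mathcal Q$.

Given $v\in\mathcal U$, substitute $u=\Theta X+N^{-1/2}v$ in (2.1). The result is a linear equation driven by continuous semimartingales, so it has a unique solution [10, Theorem V.7]. By (3.1), $\delta\|u\|^2\le\|v\|^2$. Thus $\mathcal J$ is invertible. Finally, $\mathcal M\mathcal J^{-1}=\mathcal I\mathcal S$, so $-\mathcal L_1=\mathcal I\mathcal S\mathcal S^*\mathcal I^*$. ∎

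We now complexify all spaces and fix $\beta\ge1$. Let $\ell^+(\mathcal T)$ and $\ell^-(\mathcal T)$ be the upper and lower limits of $k^\beta s_k(\mathcal T)$. Ky Fan's inequality $s_{k+l}(\mathcal T)\le s_k(\mathcal T')+s_l(\mathcal T-\mathcal T')$, optimized over $l/k$, gives
$$\big|\ell^\pm(\mathcal T)^{\frac1{1+\beta}}-\ell^\pm(\mathcal T')^{\frac1{1+\beta}}\big|\le\ell^+(\mathcal T-\mathcal T')^{\frac1{1+\beta}}\tag{3.2}$$
whenever these quantities are finite. For an integrable function $\gamma$ with values in the nonnegative matrices, put
$$\mathcal W(\gamma)=\Big(\frac1\pi\int_0^T\operatorname{tr}\big(\gamma^{1/(2\beta)}\big)dt\Big)^\beta.$$
This functional is continuous in $L^1$, because $|\operatorname{tr}\gamma^r-\operatorname{tr}\gamma'^r|\le n|\gamma-\gamma'|^r$ for $0<r\le1$. We shall also use $|\gamma^{1/2}-\gamma'^{1/2}|^2\le|\gamma-\gamma'|$.

Divide $[0,T]$ into $M$ equal intervals $I_j$. The functions
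$$e_{j,\tau}(t)=(M/T)^{1/2}\,1_{I_j}(t)\,e^{\mathrm i\tau t},\qquad 1\le j\le M,\quad\tau\in(2\pi M/T)\mathbb Z,$$
form an orthonormal basis of $L^2(0,T)$. Let $\rho=(\rho_{j,\tau})_{\tau\neq0}$ be a bounded family of linear maps from $\mathbb C^n$ to a Hilbert space. Define a Hilbert–Schmidt operator by
$$\mathcal T_\rho(e_{j,\tau}c)=|\tau|^{-\beta}\rho_{j,\tau}c\quad(\tau\ne0),\qquad\mathcal T_\rho(e_{j,0}c)=0.$$
Its singular values depend only on the Gram matrices $\rho_{j,\tau}^*\rho_{j',\tau'}$.

**Lemma 3.2.**

*i) With $K$ depending only on $n,\beta,T$,*
$$\ell^+(\mathcal T_\rho)^2\le K\limsup_{|\tau|\to\infty}\frac1M\sum_j\|\rho_{j,\tau}\|^2.$$

*ii) If the family $\rho$ is precompact, then $\ell^+(\mathcal T_\rho)=0$.*

*iii) If the $\rho_{j,\tau}$ have mutually orthogonal ranges and $\rho_{j,\tau}^*\rho_{j,\tau}\to\gamma_j$ as $|\tau|\to\infty$, then $\ell^\pm(\mathcal T_\rho)=\mathcal W(\sum_j\gamma_j1_{I_j})$.*

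*iv) If $\mathcal A$ is a bounded operator and $\rho_{j,\tau}c=|\tau|^{\beta-1}\mathcal A(e_{j,\tau}c)$ defines a bounded family, then $\ell^\pm(\mathcal A\mathcal I^*)=\ell^\pm(\mathcal T_\rho)$.*

*Proof.* i) Suppose the upper limit is less than $\epsilon$, and let $l$ be large. The modes with $|\tau|\le2\pi Ml/T$ contribute rank at most $k=2nMl$. The other modes contribute a squared Hilbert–Schmidt norm at most
$$2nM\epsilon\sum_{i>l}(2\pi Mi/T)^{-2\beta}\le K\epsilon k^{1-2\beta}.$$
Hence $s_{2k}(\mathcal T_\rho)^2\le K\epsilon k^{-2\beta}$. Monotonicity covers the intermediate indices.

ii) Compose with a finite-rank projection that changes every $\rho_{j,\tau}$ by at most $\epsilon$. Then use i) and (3.2).

iii) The nonzero singular values are the nonzero eigenvalues of the matrices $|\tau|^{-\beta}(\rho_{j,\tau}^*\rho_{j,\tau})^{1/2}$. The number exceeding $\epsilon$ is
$$\epsilon^{-1/\beta}\Big(\frac T{\pi M}\sum_j\operatorname{tr}\big(\gamma_j^{1/(2\beta)}\big)+o(1)\Big),$$
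which is equivalent to the claim.

iv) We have $\mathcal I^*e_{j,\tau}=(\mathrm i/\tau)(e_{j,\tau}-e_{j,0})$ for $\tau\ne0$. So, up to finite rank, $\mathcal A\mathcal I^*$ equals $\mathcal T_\rho$ composed with a diagonal unitary operator. ∎

*Proof of Theorem 2.2*: Write $\mathcal S=\mathcal S_0+\mathcal S_1$, where
$$\mathcal S_0v=\mathbb E[BN^{-1/2}v],\qquad\mathcal S_1v=\mathbb E[(A+B\Theta)X].$$
Since $\mathbb E|X(t)|^2\le K\|v\|^2$, we have
$$|\mathcal S_1v(t)|^2\le K\|v\|^2\,\mathbb E|(A+B\Theta)(t)|^2.$$
The last factor is integrable in $t$, so $\mathcal S_1$ is Hilbert–Schmidt. From $s_k(\mathcal I)\le K/k$ and $s_{2k-1}(\mathcal I\mathcal S_1)\le s_k(\mathcal I)s_k(\mathcal S_1)$ we obtain
$$\sum_kk^2s_k(\mathcal I\mathcal S_1)^2<\infty.$$
This proves the assertion for $B=0$. With $\beta=1$, it also shows that $\mathcal S_1$ does not affect $\ell^\pm$.

Since $\|\mathcal S_0^*f\|=\|\Lambda^{1/2}f\|$, it remains to consider $\Lambda^{1/2}\mathcal I^*$. By Lemma 3.2 iv), we may use the family $e_{j,\tau}\Lambda^{1/2}$, for any $M$. Let $\Lambda^M$ be obtained by averaging $\Lambda$ on each $I_j$. By iii), the family $e_{j,\tau}(\Lambda^M)^{1/2}$ gives $\ell^\pm=\mathcal W(\Lambda^M)$. By i), the difference of the two families gives $(\ell^+)^2\le K\|\Lambda-\Lambda^M\|_{L^1}$. Letting $M\to\infty$ in (3.2), we get $\ell^\pm(\mathcal S^*\mathcal I^*)=\mathcal W(\Lambda)$. As $N$ is bounded, this vanishes only when $B=0$. ∎

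## 4 The fractional Weyl law

In this section (H3) holds and $\beta=(3+\sigma)/2$. We identify the action of $\mathcal S^*$ on the functions $e_{j,\tau}$ and then apply Lemma 3.2.

For $|\tau|\ge2\pi/T$, put
$$\zeta=(1-\mathrm i\operatorname{sgn}\tau)|\tau|^{1/2},\qquad q_\tau(y)=\zeta^{-1}e^{-\zeta|y|}.$$
If $f$ is bounded and Borel, then $g=q_\tau*f$ lies in $W^{2,\infty}$ and solves $\mathrm i\tau g+\frac12g''=-f$. Itô's formula applies to such functions and gives
$$d\big(e^{\mathrm i\tau t}g(W)\big)=-e^{\mathrm i\tau t}f(W)dt+e^{\mathrm i\tau t}g'(W)dW.\tag{4.1}$$

Let $E$ be the separable Banach space of continuous matrix functions with
$$\|w\|_E=\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|w|<\infty.$$
Then $\int|w||f|^2\le\|w\|_E\|f\|_*^2$, and $C_c^\infty$ is dense in $E$. So the limit $\mathfrak m(w)$ exists for all $w\in E$ and is a bounded linear function of $w$. Also $\|p_t\|_E\le Kt^{-1/2}$ for $t\le T$, and the Markov property yields
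$$\mathbb E\Big(\int_0^T|f(W)|^2dt\Big)^2\le K\|f\|_*^4.\tag{4.2}$$

**Lemma 4.1.** *Let $f_\tau$ be bounded Borel functions with $\sup_\tau\|f_\tau\|_*<\infty$, and let $H\in L^4(\Omega;L^2(0,T))$. Then*
$$\lim_{|\tau|\to\infty}\ \sup_{t\le T}\mathbb E\Big|\int_0^te^{\mathrm i\tau r}H(r)f_\tau(W(r))dr\Big|^2=0.$$

*Proof.* By Cauchy–Schwarz and (4.2), the expectation is at most $K\|H\|^2_{L^4(\Omega;L^2)}$. By linearity and density, we may take $H$ to be a bounded random variable times the indicator of an interval. By (4.1), the integral of $e^{\mathrm i\tau r}f_\tau(W(r))$ over any subinterval of $[0,T]$ has $L^2(\Omega)$ norm at most
$$2\|q_\tau*f_\tau\|_\infty+\sqrt T\,\|q_\tau'*f_\tau\|_\infty\le K|\tau|^{-1/4}\|f_\tau\|_*.$$
The last bound is Cauchy–Schwarz on unit intervals. ∎

Define
$$g_\tau=q_\tau*a^\top,\qquad\phi_\tau=|\tau|^{\beta-1}g_\tau'.$$
The kernels $-\mathrm i\tau q_\tau$ form an approximate identity. Hence $\tau g_\tau\to\mathrm ia^\top$ boundedly and almost everywhere.

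**Lemma 4.2.** *We have $\sup_\tau\|\phi_\tau\|_*<\infty$. For every $w\in E$,*
$$\lim_{|\tau|\to\infty}\int\phi_\tau^*\,w\,\phi_\tau\,dy=c_\sigma\mathfrak m(w).$$

*Proof.* Fix the sign of $\tau$, and put
$$h=|\tau|^{-1/2},\qquad\psi(z)=\operatorname{sgn}(z)e^{-(1-\mathrm i\operatorname{sgn}\tau)|z|},\qquad\Pi f=h^{-\sigma}\int\psi(z)f(\cdot+hz)dz.$$
Then $\phi_\tau=\Pi a^\top$. Since $\int\psi=0$, we may replace $f(\cdot+hz)$ by $\Delta_{hz}f$, and the bound on $\|\phi_\tau\|_*$ follows. It therefore suffices to treat $w\in C_c^\infty$.

If $\sigma=1$, then $\|a'\|_*<\infty$ and $\mathfrak m(w)=\int a'wa'^\top$. Moreover $\phi_\tau\to\mathrm i\operatorname{sgn}(\tau)a'^\top$ in $L^2_{\rm loc}$. This proves the claim, since $c_1=1$.

Let $\sigma<1$. Take two entries $b,\tilde b$ of $a$ and a real $\chi\in C_c^\infty$. Put $P(z)=\int(\chi b)(y+z)\tilde b(y)dy$. Then
$$\int\Pi(\chi b)\,\overline{\Pi\tilde b}\,dy=h^{-2\sigma}\iint\psi(z)\overline{\psi(z')}\,P(h(z-z'))\,dz\,dz'.$$
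Because $\psi$ is odd, we may replace $P$ here by the even function
$$\tfrac12\big(P(z)+P(-z)\big)-P(0)=-\tfrac12\int\Delta_{|z|}(\chi b)\,\Delta_{|z|}\tilde b\,dy.$$
Since $\|\Delta_z\chi\|_E\le K|z|$, moving $\chi$ outside the difference changes the last integral by $O(|z|^{1+\sigma})$. For the same reason, moving $\chi$ outside $\Pi$ changes $\int\Pi(\chi b)\overline{\Pi\tilde b}$ by $O(h^{1-\sigma})$. Dominated convergence now proves the claim entry by entry, with the constant
$$-\tfrac12\iint\psi(z)\overline{\psi(z')}\,|z-z'|^{2\sigma}dz\,dz'.$$
To evaluate it, use $|\hat\psi(r)|^2=4r^2/(r^4+4)$ and
$$|z|^{2\sigma}=\frac{2\Gamma(1+2\sigma)\sin\pi\sigma}\pi\int_0^\infty\frac{1-\cos rz}{r^{1+2\sigma}}dr.$$
The constant becomes
$$\frac{\Gamma(1+2\sigma)\sin\pi\sigma}\pi\int_0^\infty\frac{4r^{1-2\sigma}}{r^4+4}dr=\frac{\Gamma(1+2\sigma)\sin\pi\sigma}{2^{1+\sigma}\cos(\pi\sigma/2)}=c_\sigma.\qquad∎$$

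*Proof of Theorem 2.3*: Put $\kappa=DN^{-1}D^\top$. This process is bounded, continuous and adapted.

*Step 1: the principal part.* For $v\in\mathcal U$, the state in Lemma 3.1 satisfies $dX=AXdt+VdW$, where
$$V=\hat CX+DN^{-1/2}v,\qquad\hat C=C+D\Theta\in L^4(\Omega;L^2(0,T)).$$
Also $\mathbb E\sup_t|X|^2+\|V\|^2\le K\|v\|^2$ and $\mathcal Sv=\mathbb E[AX]$. Apply (4.1) and the product rule to $e^{\mathrm i\tau t}X^\top g_\tau(W)$ on $I_j=[t_{j-1},t_j]$. The exponential equals $1$ at both endpoints, so
$$\begin{aligned}|\tau|^{\beta-1}\int_{I_j}e^{\mathrm i\tau t}(\mathcal Sv)^\top dt={}&\mathbb E\int_{I_j}e^{\mathrm i\tau t}v^\top N^{-1/2}D^\top\phi_\tau(W)dt\\&+\mathbb E\int_0^TX^\top dF_\tau-\mathbb E\Big[X^\top|\tau|^{\beta-1}g_\tau(W)\Big]_{t_{j-1}}^{t_j},\end{aligned}\tag{4.3}$$
where
$$F_\tau(t)=\int_0^t1_{I_j}e^{\mathrm i\tau r}\big(\hat C^\top\phi_\tau(W)+A^\top|\tau|^{\beta-1}g_\tau(W)\big)dr.$$
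Since $\beta\le2$, the functions $|\tau|^{\beta-1}g_\tau$ are uniformly bounded. Lemma 4.1 gives $\sup_t\mathbb E|F_\tau(t)|^2\to0$. As $\mathbb E\sup_t|F_\tau|^2<\infty$, integration by parts yields
$$\mathbb E\int_0^TX^\top dF_\tau=\mathbb E[X(T)^\top F_\tau(T)]-\mathbb E\int_0^TX^\top A^\top F_\tau dt.$$
So this term tends to zero in norm as a functional of $v$.

For $t>0$, the variables $|\tau|^{\beta-1}g_\tau(W(t))$ converge in $L^2(\Omega)$ as $\tau\to+\infty$ and as $\tau\to-\infty$. At $t=0$ we have $X=0$. Hence the boundary terms in (4.3) form a precompact family of functionals of $v$.

Thus $|\tau|^{\beta-1}\mathcal S^*(e_{j,\tau}\,\cdot)$ differs from $e_{j,\tau}N^{-1/2}D^\top\phi_\tau(W)$ by a precompact family. By Lemma 3.2 ii) and iv), (3.2), and equality of Gram matrices, we have for every $M$
$$\ell^\pm(\mathcal S^*\mathcal I^*)=\ell^\pm(\mathcal T_\rho),\qquad\rho_{j,\tau}=e_{j,\tau}\,\kappa^{1/2}\phi_\tau(W).\tag{4.4}$$

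*Step 2: delaying the weight.* Put
$$\kappa_\epsilon(t)=\kappa((t-\epsilon)_+),\qquad\eta_\epsilon=\big(\mathbb E\sup_t|\kappa-\kappa_\epsilon|^2\big)^{1/2}.$$
Then $\eta_\epsilon\to0$, and (4.2) gives
$$\mathbb E\int_0^T|\kappa-\kappa_\epsilon|\,|f(W)|^2dt\le K\eta_\epsilon\|f\|_*^2.\tag{4.5}$$
By independence of increments, $\mathbb E[\kappa_\epsilon(t)f(W(t))]=\int w_\epsilon(t,y)f(y)dy$, where
$$w_\epsilon(t,y)=\mathbb E\big[\kappa_\epsilon(t)\,p_{t\wedge\epsilon}\big(y-W((t-\epsilon)_+)\big)\big].$$
This function is continuous on $(0,T]\times\mathbb R$, and $0\le w_\epsilon(t,y)\le Kp_t(y)I$. Hence $w_\epsilon\in L^1(0,T;E)$.

If $\kappa$ is replaced by $\kappa_\epsilon$ in the expression defining $\Lambda_\sigma$, dominated convergence gives the $L^1$ limit $\mathfrak m(w_\epsilon(t,\cdot))$. By (4.5), the replacement costs at most $K\eta_\epsilon$ in $L^1$, uniformly in $h$. Therefore $\Lambda_\sigma$ exists and
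$$\|\Lambda_\sigma-\mathfrak m(w_\epsilon)\|_{L^1}\le K\eta_\epsilon.\tag{4.6}$$

*Step 3: counting.* Replace $\kappa$ by $\kappa_\epsilon$ in (4.4). By Lemma 3.2 i) and (4.5), the difference of the two operators has $(\ell^+)^2\le K\eta_\epsilon$. The new family has the same Gram matrices as
$$e_{j,\tau}(t)\,w_\epsilon(t,y)^{1/2}\phi_\tau(y)\quad\text{in }L^2((0,T)\times\mathbb R;\mathbb C^n).$$
Next replace $w_\epsilon$ by its time averages $w_\epsilon^M$ on the intervals $I_j$. The difference now has
$$(\ell^+)^2\le K\|w_\epsilon-w_\epsilon^M\|_{L^1(0,T;E)},$$
which tends to zero as $M\to\infty$. Neither constant depends on $M$ or $\epsilon$.

The last family has orthogonal ranges, because $w_\epsilon^M$ is constant in time on each $I_j$. By Lemmas 3.2 iii) and 4.2, it gives $\ell^\pm=\mathcal W(c_\sigma\mathfrak m(w_\epsilon^M))$. Let $M\to\infty$ and then $\epsilon\to0$. From (3.2), (4.4) and (4.6),
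$$\ell^\pm(\mathcal S^*\mathcal I^*)=\mathcal W(c_\sigma\Lambda_\sigma).$$
Squaring gives the stated formula.

Finally, if $DD^\top$ is uniformly positive definite, then $\Lambda_\sigma(t)\ge K^{-1}\mathfrak m(p_tI)$. If $\mathfrak m\neq0$, this matrix is nonzero, since every $w\in C_c$ satisfies $|w|\le Kp_t$. ∎

*Verification of Remark 2.4*: In the first row, $\mathfrak m(w)=\int wa'^2$. In the third, $\mathfrak m(w)=\sum_i(a(y_i+)-a(y_i-))^2w(y_i)$, summed over the jumps. In the second, the substitution $y=hz$ gives the increment bound and
$$\mathfrak m(w)=w(0)\int_{\mathbb R}\big((z+1)_+^\theta-z_+^\theta\big)^2dz.$$

In the last row, $2\sigma=1/(1+\theta)$. Substitute $y=h^{2\sigma}z$ in $h^{-2\sigma}\int|\Delta_ha|^2dy$. The region $z>L$ contributes at most $L^{-\theta}$, by counting jumps. The region $z<1/L$ contributes at most $1/L+h^{1-2\sigma}$. Taking $L=1$ gives the increment bound. On $[1/L,L]$, the difference $y^{-\theta}-(y+h)^{-\theta}$ tends uniformly to $\theta z^{-\theta-1}$, while $y^{-\theta}$ equidistributes modulo $2$ on every subinterval. Hence
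$$\mathfrak m(w)=w(0)\int_0^\infty\operatorname{dist}(\theta z^{-\theta-1},2\mathbb Z)\,dz.\qquad∎$$

## 5 Attainable means

We use the following consequence of the Hahn–Banach and Riesz theorems. For a bounded operator $\mathcal A$ between Hilbert spaces,
$$h\in\operatorname{ran}\mathcal A\iff|\langle h,\lambda\rangle|\le K\|\mathcal A^*\lambda\|\ \text{ for some }K\text{ and all }\lambda.\tag{5.1}$$

For a square integrable adapted process $f$, let $(Y^f,Z^f)$ solve $dY=-fdt+ZdW$ with $Y(T)=0$. Then $\|Z^f\|$ is the $L^2(\Omega)$ norm of $\int_0^T(f-\mathbb Ef)dt$.

**Lemma 5.1.** *Let $A(t)=a(t,W(t))$. For $\lambda\in\mathbb L^2$, let*
$$dY=-(A^\top Y+\lambda)dt+ZdW,\qquad Y(T)=0,$$
*and put $\nu=\mathbb EY$. Then*
$$\|Y-\nu\|\le K\|Z\|,\qquad K^{-1}\|Z\|\le\|Z^{A^\top\nu}\|\le K\|Z\|.$$
*The map $\lambda\mapsto\nu$ is a bijection onto $\{\nu\in H^1:\nu(T)=0\}$.*

*Proof.* Put $\|f\|_\theta^2=\mathbb E\int_0^Te^{\theta t}|f|^2dt$ for $\theta>0$. Itô's formula for $e^{\theta t}|Y^f|^2$ gives
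$$\|Z^f\|_\theta\le\theta^{-1/2}\|f\|_\theta.\tag{5.2}$$
Suppose $f$ is a smooth compactly supported function of $(t,W(t))$. Then $Y^f=\varphi(t,W(t))$ and $Z^f=\partial_y\varphi(t,W(t))$ for a smooth $\varphi$. The Gaussian Poincaré inequality gives
$$\|Y^f-\mathbb EY^f\|_\theta\le\sqrt T\,\|Z^f\|_\theta.\tag{5.3}$$
By density, (5.3) holds for every square integrable function $f$ of $(t,W(t))$, and $Y^f$ is again such a function. Picard iteration shows that $Y$ has this form. So (5.3) applies to $(Y,Z)$, which proves the first estimate.

Since $Z^\lambda=0$, we have $Z=Z^{A^\top\nu}+Z^{A^\top(Y-\nu)}$. By (5.2) and (5.3), the last term has norm at most $\frac12\|Z\|_\theta$ when $\theta\ge4T\|a\|_\infty^2$. This proves the two-sided estimate.

Finally, $-\dot\nu=\lambda+\mathbb E[A^\top Y]$, and $|\mathbb E[A^\top Y](t)|^2\le K\int_t^T|\lambda|^2$. The Neumann series therefore inverts $\lambda\mapsto-\dot\nu$ on $\mathbb L^2$. ∎

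*Proof of Theorem 2.5*: The states of the frozen equation are exactly the solutions of
$$dX=(AX+A_1\alpha+Bu)dt+VdW,\qquad X(0)=x,$$
with $u$ and $V$ arbitrary square integrable adapted processes. Indeed, since $BD^\top=0$, such a solution is produced by the control
$$u+D^\top(DD^\top)^{-1}(V-CX-C_1\alpha-Du).$$
With $(Y,Z)$ from Lemma 5.1, Itô's formula gives
$$\langle\lambda,\mathbb EX\rangle=\langle Y(0),x\rangle+\mathbb E\int_0^T\big(\langle Y,A_1\alpha\rangle+\langle B^\top Y,u\rangle+\langle Z,V\rangle\big)dt.\tag{5.4}$$

Every element of $\mathbb L^2_0$ lies in $H^1$ and starts at $x$, so let $\alpha$ have these properties. By (5.1) and (5.4), $\alpha\in\mathbb L^2_0$ if and only if
$$\Big|\langle\lambda,\alpha\rangle-\langle Y(0),x\rangle-\mathbb E\int_0^T\langle Y,A_1\alpha\rangle dt\Big|\le K\big(\|B^\top Y\|+\|Z\|\big)\quad\text{for all }\lambda.\tag{5.5}$$
Insert $\lambda=-\dot\nu-\mathbb E[A^\top Y]$ and integrate by parts. The expression inside the absolute value becomes
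$$\langle\nu,h\rangle-\mathbb E\int_0^T\langle Y-\nu,(A+A_1)\alpha\rangle dt,\qquad h=\dot\alpha-\mathbb E[A+A_1]\alpha.$$
By Lemma 5.1, the second term is bounded by $K\|Z\|$, and
$$\|B^\top Y\|+\|Z\|\asymp\|B^\top\nu\|+\|Z^{A^\top\nu}\|.$$
So (5.5) is equivalent to
$$|\langle\nu,h\rangle|\le K\big(\|B^\top\nu\|+\|Z^{A^\top\nu}\|\big)$$
for all $\nu\in H^1$ with $\nu(T)=0$, and hence, by density, for all $\nu\in\mathbb L^2$. The bracket is comparable to $\|\mathcal A^*\nu\|$, where $\mathcal A(u,\xi)=\mathbb E[Bu]+\mathbb E[A\xi]$ and $\xi$ is centered. A second use of (5.1) gives (2.3).

For the kernel, (2.2) and (5.4) show that $\mathcal L_1\lambda=0$ if and only if $B^\top Y=0$ and $Z=0$. In that case $Y=\nu$ by Lemma 5.1. Then $A^\top\nu=-\dot\nu-\lambda$ is deterministic, and $\lambda$ has the stated form. Conversely, for $\lambda$ of that form, $(\nu,0)$ solves the backward equation and $B^\top\nu=0$. ∎

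*Proof of Corollary 2.6*: Here $\mathbb EA=0$ and $A^2=1$ almost everywhere, so the kernel is trivial. By (2.3), the attainable velocities are the functions $\mathbb E[\xi\operatorname{sgn}W(t)]$.

The process $\operatorname{sgn}W(e^r)$ is stationary. By the arcsine formula for Gaussian signs, its covariance is
$$\frac2\pi\arcsin e^{-|r|/2}=\sum_{l\ge0}b_le^{-(l+1/2)|r|},\qquad b_l\asymp(1+l)^{-3/2}.$$
Its spectral density is therefore comparable to
$$\sum_{l\ge0}\frac{(1+l)^{-1/2}}{(1+l)^2+\tau^2}\asymp(1+|\tau|)^{-3/2}.$$
By the spectral representation, the functions $r\mapsto\mathbb E[\xi\operatorname{sgn}W(e^r)]$, with $\xi\in L^2(\Omega)$, make up $H^{3/4}(\mathbb R)$. Centering $\xi$ and conditioning it on $\mathcal F_T$ do not change these functions for $r\le\log T$. ∎

**Remark 5.2.** The Markov assumption in Theorem 2.5 cannot be dropped. Take $n=m=1$, $x=D=1$, $A_1=B=0$ and $A(t)=1_{\{t>T/2\}}\operatorname{sgn}W(T/2)$, with $C=C_1=0$. The control $u=0$ gives the mean $\cosh(t-T/2)$ on $[T/2,T]$. Every solution of (2.3) is affine on that interval.

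## 6 Conclusion

Whenever the control enters the drift, the eigenvalues of $-\mathcal L_1$ decay like $k^{-2}$, with a constant determined by the stochastic Riccati equation. When the control enters only the diffusion, is nondegenerate, and (H3) holds with $\mathfrak m\ne0$, they decay like $k^{-3-\sigma}$. A rougher drift coefficient thus makes the multiplier equation less ill-posed. In both cases only a meagre set of attainable means has an ELM in $\mathbb L^2$.

Two cases remain open: $B=0$ without (H3), and the case in which the limit in Theorem 2.3 is zero. There our theorems give only upper bounds on the eigenvalues.
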